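# Limits of Exact Bias Correction for Meta-Analysis of Randomized Controlled Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Middleton and Aronow [CMA21] made linear regression adjustment exactly unbiased under the randomization model and suggested meta-analysis as an application. Meta-analysis, however, weights trials by estimated precision, which introduces a second bias. We show that, for unrestricted real outcomes, this bias can be removed exactly only if a trial's expected weight does not depend on its outcomes. For finitely valued outcomes and covariates, we find the sharp $1/n$ term of its local minimax value and give a correction that attains it. We then allow any method of pooling the individual data from $J$ balanced trials of size $n$ with a common average effect. In small contamination neighborhoods of a normal model with continuously distributed variances, the minimax risk changes at $J\asymp n\log n$. Well below this threshold, the precision of known-variance weighting is attainable. Well above it, no method improves asymptotically on the best use of the $J$ point estimates alone.

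## 1 Introduction

Randomized Controlled Trials (RCTs) are often combined in meta-analyses. Pooling reduces variance but not bias, so a bias that is harmless in one trial can dominate a synthesis of many.

Freedman [Fre08] showed that regression adjustment has a bias of order $1/n$ when random assignment is the only source of randomness. Lin [Lin13] answered Freedman's objections concerning efficiency and standard errors, and [CMA21] removed the bias exactly. Other exactly unbiased adjustments have followed [CMO23, AGJJ25]. The application that [CMA21] singles out is the aggregation of trials in meta-analysis.

Unbiasedness suffices for that purpose if the weights are fixed in advance. The usual weights are inverse estimated variances, and then the relevant quantity is the *precision-weighted bias*, a term we take from Law et al. [LRV+26]. It is well known that dependence between an estimate and its standard error can bias a meta-analysis [JW18, Lin18], and Shuster [Shu10] argued against empirical weights on such grounds. Under independent sampling from a superpopulation there is an exact remedy: compute the weight and the estimate from different subjects, as in [AS96]. In the normal model of Neyman and Scott [NS48], the two are independent to begin with.

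This paper shows that no such remedy exists under the randomization model and determines how much is lost. There are three results:

1. For unrestricted real outcomes, no estimator has zero precision-weighted bias when paired with a scale-equivariant standard error.
2. For finitely valued outcomes and covariates, the smallest local worst-case bias under inverse-variance weighting is $\Delta/n+o(1/n)$, among estimates and weights bounded by a power of $n$. The constant $\Delta$ is explicit. In a balanced trial it measures how much the outcome distributions leave undetermined about the third moment of the covariate-adjusted individual effects.
3. The obstruction extends to every pooling method. Consider $J$ balanced trials with the same average effect, all but a small fraction of which follow a normal constant-effect model with a continuously distributed variance. The minimax risk is approximately the known-variance risk if $J=o(n\log n)$. If $J/(n\log n)\to\infty$, it is approximately the risk attainable from the point estimates alone. The ratio of the two risks can be arbitrarily large.

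The third result is the main one. Estimation from point estimates alone is the problem of locating a normal scale mixture [Sto75, HSS26], where each source supplies one observation. We show that this problem still determines the risk when each source supplies a whole trial, even one large enough for its variance to be estimated consistently. We know of no earlier lower bounds of these kinds under the randomization model.

Two ingredients have precedents. Optimization over couplings of the potential outcomes is used for variance bounds in [AGL14]. Our hard populations are built from skewed variables whose differences are almost normal, a phenomenon studied in work on the stability of Cramér's decomposition theorem [Mal68].

These results concern syntheses in which the number of trials is at least comparable to their size. They are no argument against precision weighting of a few large trials. The third result is asymptotic, and we do not determine the risk when $J$ is of exact order $n\log n$.

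Section 2 gives the setting. Section 3 characterizes the bias, Section 4 finds its best correction, and Section 5 treats arbitrary pooling methods. Section 6 gives examples. Proofs are in the appendix.

## 2 Setting, Assumptions and Notations

A population consists of $n$ subjects with fixed potential outcomes $a_i,b_i$ and covariates $z_i\in\mathbb R^K$. A uniformly random set of $n_A$ subjects forms arm $A$, indicated by $T_i=1$, and the other $n_B$ form arm $B$. We observe $T_i$, $z_i$ and $Y_i=T_ia_i+(1-T_i)b_i$. Population and arm averages are written $\bar x$, $\bar x_A$ and $\bar x_B$. The average treatment effect (ATE) is $\tau=\bar a-\bar b$.

A *report* is an estimate $\hat\tau$ together with a weight $W\ge0$. Both are computed from the observed data and possibly an independent random seed, and $W$ and $W\hat\tau$ are integrable. When $\mathbf E[W]>0$, the precision-weighted bias is
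$$
\mathrm{WB}=\frac{\mathbf E[W(\hat\tau-\tau)]}{\mathbf E[W]}.
$$
If the trial is run independently on $J$ copies of the population, then $\sum_jW_j\hat\tau_j/\sum_jW_j\to\tau+\mathrm{WB}$ almost surely.

Theorems 3.1, 4.1 and 4.2 use two assumptions.

**Assumption 1 (Group sizes).** $n_A/n\to p_A\in(0,1)$. We put $p_B=1-p_A$. In finite-sample formulas, $p_A$ and $p_B$ stand for $n_A/n$ and $n_B/n$.

**Assumption 2 (Finite support).** Outcomes lie in a fixed finite set $\mathcal Y\subset\mathbb R$ with at least two points. Covariates lie in a fixed finite set $\mathcal Z$ that affinely spans $\mathbb R^K$. The case $K=0$ is allowed.

The *margins* $P=(P_A,P_B)$ of a law $\pi$ of $(a,b,z)$ are the laws of $(a,z)$ and $(b,z)$. We call $\pi$ a *coupling* of $P$. The margins of a population are those of its empirical law. Margins are *interior* if both laws give positive probability to every point of $\mathcal Y\times\mathcal Z$.

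Let $e_A$ and $e_B$ be the least squares residuals of $a$ and $b$ on $(1,z)$ under $P$. Define
$$
V(P)=\frac{\mathbf E e_A^2}{p_A}+\frac{\mathbf E e_B^2}{p_B},\qquad
\Lambda(P)=\frac{p_B\,\mathbf E e_A^3}{p_A^2}-\frac{p_A\,\mathbf E e_B^3}{p_B^2},\qquad
\Gamma(\pi)=\mathbf E_\pi\!\left[\frac{e_Ae_B^2}{p_B}-\frac{e_A^2e_B}{p_A}\right].
$$
Let $\Gamma_+(P)$ and $\Gamma_-(P)$ be the maximum and minimum of $\Gamma$ over couplings of $P$. Each is the value of a linear program. Put
$$
\Delta(P)=\frac{\Gamma_+(P)-\Gamma_-(P)}{2V(P)}.
$$

Write $\hat\tau_{\rm db}$ for the debiased interacted estimator of [CMA21]. By their Theorem 4.2 and Corollary 4.2, it is exactly unbiased and, with centered covariates,
$$
\hat\tau_{\rm db}=\bar a_A-\bar b_B-\bar z_A'\Sigma^{-1}\hat N_A+\bar z_B'\Sigma^{-1}\hat N_B+O(n^{-1}).\tag{1}
$$
Here $\Sigma$ is the population covariance matrix of $z$, and $\hat N_A,\hat N_B$ are the within-arm covariances of $z$ with the outcome. The remainder is uniform when the data and $\Sigma^{-1}$ are bounded.

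Finally, let $\hat V=s_A^2/p_A+s_B^2/p_B$, where $s_A^2,s_B^2$ are the mean squared OLS residuals in the two arms. The conventional weight, up to a factor $n$ and a safeguard near zero, is $W_0=1/\max(\hat V,1/n)$.

## 3 Characterization of the Precision-Weighted Bias

Weighting returns a bias of Freedman's order to the debiased estimator.

**Theorem 3.1.** *Under Assumptions 1 and 2, suppose the empirical laws of the populations converge to a law $\pi$ with interior margins $P$. Then the report $(\hat\tau_{\rm db},W_0)$ satisfies*
$$
n\,\mathrm{WB}\to\frac{\Gamma(\pi)-\Lambda(P)}{V(P)}.
$$

The correction in [CMA21] works because each bias term is either observed or a moment that can be estimated without bias. The term $\Gamma$ involves both potential outcomes of the same subject. The next result shows that changing the estimator or the standard error does not avoid the difficulty.

**Theorem 3.2.** *Fix $n$, $n_A$ and the covariates. If a report satisfies $\mathbf E[W(\hat\tau-\tau)]=0$ for all $(a,b)\in\mathbb R^{2n}$, then $\mathbf E[W]$ does not depend on $(a,b)$.*

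**Corollary 3.1.** *Suppose that multiplying the outcomes by $c>0$ multiplies $W$ by $c^{-2}$, and that $\mathbf E[W]>0$ for some population. Then every estimator paired with $W$ has $\mathrm{WB}\ne0$ for some $(a,b)\in\mathbb R^{2n}$.*

The corollary covers the classical, sandwich and split-sample standard errors, as well as the BC-HC2 standard error of [CMA21]. One may set $W=0$ where the standard error is zero or undefined.

## 4 The Best Possible Bias Correction

Fix interior margins $P_0$. Call a sequence of reports *precision-weighted near $P_0$* if:

- $W$ and $|\hat\tau|$ are bounded by a fixed power of $n$; and
- for every $P$ in some neighborhood of $P_0$, we have $\mathbf E[W]\to1/V(P)$ along every sequence of populations whose margins converge to $P$.

No rate of convergence or smoothness is required. In particular, the weight may be computed from a held-out subsample.

Let $\beta_n(\delta)$ be the supremum of $|\mathrm{WB}|$ over populations of size $n$ with margins within $\delta$ of $P_0$ and $\mathbf E[W]>0$.

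**Theorem 4.1.** *Under Assumptions 1 and 2, every sequence of reports that is precision-weighted near $P_0$ satisfies, for all $\delta>0$,*
$$
\liminf_{n\to\infty}n\beta_n(\delta)\ge\Delta(P_0).
$$

To attain this bound, we replace $\Gamma$ by the midpoint of its possible values. Let $\hat P$ combine the population frequencies of $z$ with each arm's conditional frequencies of $Y$ given $z$. Define
$$
\tilde\tau=\hat\tau_{\rm db}-\frac{\hat c}{n},\qquad
\hat c=\frac{\tfrac12\{\Gamma_+(\hat P)+\Gamma_-(\hat P)\}-\Lambda(\hat P)}{V(\hat P)}.
$$
Set $\hat c$, and likewise $\tilde\tau$, to zero whenever it is undefined or exceeds $n$ in absolute value.

**Theorem 4.2.** *Under Assumptions 1 and 2, the report $(\tilde\tau,W_0)$ is precision-weighted near every interior $P_0$, and*
$$
\lim_{\delta\downarrow0}\limsup_{n\to\infty}n\beta_n(\delta)=\Delta(P_0).
$$

**Remark 1.** When $p_A=1/2$,
$$
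\Gamma=\tfrac23\left\{\mathbf E(e_A-e_B)^3-\mathbf Ee_A^3+\mathbf Ee_B^3\right\}.
$$
Neyman's variance formula involves the unidentified second moment of the individual effects, which can be dropped conservatively. The weighted bias involves their third moment, which can have either sign.

**Remark 2.** The reported standard error after pooling $J$ trials is about $\sqrt{V/(nJ)}$. If $\Delta>0$, the worst-case bias is therefore non-negligible once $J$ is of order $n$.

## 5 Arbitrary Pooling Methods

An analyst with individual data need not form a weighted average. We now allow any estimator. There are $J$ trials, each with an even number $n$ of subjects, equal arms and no covariates. Every trial has exactly the same ATE $\tau\in[-1,1]$.

Let $g$ be a probability density on $\mathcal V=(v_-,v_+)$, where $0<v_-<v_+<\infty$. A *standard* population is generated by drawing $v\sim g$, drawing $b_1,\dots,b_n$ independently from $N(-\tau/2,v)$, and setting $a_i=b_i+\tau$.

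**Assumption 3 (Mostly standard trials).** The trials are independent. Each population is standard with probability $1-\gamma$. Otherwise it is drawn from an unknown law $\Pi$ on populations with ATE $\tau$, where
$$
\mathbf E_\Pi\left[\frac1n\sum_{i=1}^n\left(e^{a_i^2/L}+e^{b_i^2/L}\right)\right]\le4.\tag{2}
$$
Here $L$ is any fixed constant exceeding a threshold $L_0(v_+)$.

Define the normalized minimax risk
$$
\mathcal R_\gamma(n,J)=nJ\,\inf_{\hat\tau}\sup_{\tau,\Pi}\mathbf E(\hat\tau-\tau)^2.
$$
The estimator may use every assignment and observed outcome, as well as $g$, $\gamma$ and $L$.

Let $D$ be a trial's difference in means, and let $\phi_w$ be the $N(0,w)$ density. In a standard trial, $\sqrt n(D-\tau)$ has density $\phi_{4v}$ given $v$, and marginal density $f=\int\phi_{4v}\,g(v)\,dv$. Its Fisher information for location, with and without knowledge of $v$, is
$$
I_1=\int\frac{g(v)}{4v}\,dv,\qquad I_0=\int\frac{f'(x)^2}{f(x)}\,dx.
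$$
Jensen's inequality gives $I_0<I_1$.

**Theorem 5.1.** *Suppose Assumption 3 holds. Let $J\to\infty$, with $n=n_J\ge2$ even.*

*(i) If $J/(n\log n)\to0$, then*
$$
\lim_{\gamma\downarrow0}\liminf_{J\to\infty}\mathcal R_\gamma
=\lim_{\gamma\downarrow0}\limsup_{J\to\infty}\mathcal R_\gamma=\frac1{I_1}.
$$

*(ii) If $J/(n\log n)\to\infty$, then both limits equal $1/I_0$. This value is approached by estimators that use only the differences in means $D_1,\dots,D_J$.*

Part (ii) includes every fixed trial size. It also allows $n\to\infty$, in which case the variance of each standard trial is estimated consistently. Even then, the standard errors and individual data do not reduce the limiting minimax risk.

**Remark 3.** The lower bound rests on the following construction. Take independent, identically distributed, skewed variables $\zeta_1,\zeta_2,\zeta_3$. Add $\zeta_1-\zeta_3$ to a subject's treated outcome and $\zeta_3-\zeta_2$ to the control outcome. Each outcome can be extremely close to normal, while the individual effect is skewed. This skewness correlates $D$ with the sample variance. Varying it across trials conceals the part of a change in $\tau$ that could be detected only by using the variances.

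**Remark 4.** The weights used for part (i) estimate $v$ from an exponential moment of the outcomes at an argument of order $\sqrt{\log n}$. Their weighted bias is $O(1/(n\sqrt{\log n}))$. This is compatible with Theorem 4.1 because their consistency relies on normality.

## 6 Examples

### 6.1 A Three-Point Outcome

Take equal arms, no covariates, and uniform margins on $\{-1,0,1\}$. Then $V=8/3$, $\Lambda=0$ and $\Gamma=4\{\pi(1,-1)-\pi(-1,1)\}$. The extreme couplings are:

| Types $(a,b)$, in equal shares | ATE | $\Gamma$ | $\lim n\,\mathrm{WB}$ |
|---|---|---|---|
| $(-1,0),\ (0,1),\ (1,-1)$ | $0$ | $4/3$ | $1/2$ |
| $(0,-1),\ (1,0),\ (-1,1)$ | $0$ | $-4/3$ | $-1/2$ |

The last column refers to the conventional report. Since $\Delta=1/2$, no correction improves its leading worst-case bias, although both arms have the same symmetric outcome distribution.

### 6.2 A Binary Outcome

With success rates $\mu_A,\mu_B$ and no covariates, $e_A^2$ equals $(1-2\mu_A)e_A$ plus a constant, and similarly for $e_B^2$. The Fréchet bounds on $\pi(1,1)$ give
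$$
\Delta=\frac{\min(\mu_A,\mu_B,1-\mu_A,1-\mu_B)}{2V}
\left|\frac{1-2\mu_A}{p_A}-\frac{1-2\mu_B}{p_B}\right|.
$$
With equal arms, this is positive whenever $\mu_A\ne\mu_B$.

### 6.3 A Minority of Precise Trials

In Theorem 5.1, take $M\ge2$. Let $4v$ be uniform on $[1,2]$ with probability $\alpha=M^{-3/2}$, and uniform on $[M^2,2M^2]$ otherwise. Write $f=\alpha f_1+(1-\alpha)f_2$ accordingly. Then $I_1\ge\alpha/2$, while
$$
I_0\le\frac{2\alpha^2}{1-\alpha}\int\frac{f_1'^2}{f_2}+2\int\frac{f_2'^2}{f_2}
=O(\alpha^2M+M^{-2}).
$$
The ratio $I_1/I_0$ of the two limiting risks is thus at least a constant times $\sqrt M$.

## A Proofs

### A.1 Constants

For Theorem 5.1, put
$$
\sigma^2=v_-/3,\qquad \mathcal W=(3\sigma^2,4\sigma^2),\qquad
Q=\mathcal V\times\mathcal W,\qquad c_\gamma=\frac{\gamma}{2|Q|}.
$$
Constants $C$ never depend on $n$, $J$, $\tau$ or $\Pi$. Those multiplying $\gamma$ do not depend on $\gamma$.

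### A.2 Auxiliary Lemmas

We use the Cauchy–Schwarz inequality in the form
$$
\frac{(\int u)^2}{\int q}\le\int\frac{u^2}{q},\qquad q>0.\tag{3}
$$
We also use the van Trees inequality [GL95] with a squared-cosine prior. If $J$ independent observations have a common density, smooth in $\theta\in[-h,h]$, with Fisher information at most $\bar I$, then every estimator satisfies
$$
\sup_{|\theta|\le h}\mathbf E_\theta(\hat\theta-\theta)^2\ge(J\bar I+\pi^2/h^2)^{-1}.\tag{4}
$$

In a balanced trial, let $\xi_i=2T_i-1$ and
$$
X=\sqrt n(D-\tau)=n^{-1/2}\sum_i\xi_i(a_i+b_i).
$$
We take $L_0$ large enough that standard populations satisfy (2).

**Lemma A.1.** *Given the population, $X$ is symmetric about zero. Under (2), each moment of $X$ is bounded uniformly in $n$, and $\mathbf E\max_i|a_i+b_i|\le2\sqrt{L\log(4n)}$.*

*Proof.* Generate the assignment by pairing the subjects at random and tossing a fair coin in each pair. This proves symmetry. By Khintchine's inequality, the conditional $2k$th moment of $X$ is at most $C_k\{n^{-1}\sum_i(a_i+b_i)^2\}^k$, whose expectation is bounded by (2). Finally, Jensen's inequality gives $\exp\{\mathbf E\max_i\max(a_i^2,b_i^2)/L\}\le4n$. ∎

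The next lemma gives a probability law very close to a signed law with only two nonzero cumulants.

**Lemma A.2.** *For all sufficiently small $\varepsilon>0$, there are a real integrable function $\tilde\rho$ and a probability density $\rho$ such that*
$$
\int e^{itx}\tilde\rho(x)\,dx=e^{-t^2/2-i\varepsilon t^3/3},\qquad
\|\rho-\tilde\rho\|_1\le28e^{-1/(40\varepsilon^2)},
$$
*and $\int_{|x|\ge y}\rho\le20e^{-5y^2/12}$ for all $y\ge0$.*

*Proof.* The Airy function is positive on $[0,\infty)$, is bounded by one in absolute value on $\mathbb R$, and satisfies $\int e^{sx}\mathrm{Ai}(x)\,dx=e^{s^3/3}$ for $\operatorname{Re}s>0$ [DLMF, Chapter 9]. Let $x_0=-1/(4\varepsilon)$ and
$$
\tilde\rho(x)=\varepsilon^{-1/3}\exp\left(\frac{x-x_0}{2\varepsilon}-\frac1{24\varepsilon^2}\right)
\mathrm{Ai}\big(\varepsilon^{-1/3}(x-x_0)\big).
$$
Then $\tilde\rho>0$ on $[x_0,\infty)$. Substitution gives
$$
\int e^{sx}\tilde\rho(x)\,dx=e^{s^2/2+\varepsilon s^3/3},\qquad \operatorname{Re}s>-\frac1{2\varepsilon}.
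$$
For real $s$ with $|s|=y\le1/(4\varepsilon)$,
$$
\int_{x<x_0}e^{sx}|\tilde\rho|\le4\exp\left(\frac y{4\varepsilon}-\frac1{24\varepsilon^2}\right)\le4e^{3y^2/8}.
$$
Hence $\int_{x>x_0}e^{sx}\tilde\rho\le5e^{7y^2/12}$. Markov's inequality with $s=\pm y$ yields
$$
\int_{x>x_0,\ |x|\ge y}\tilde\rho\le10e^{-5y^2/12}.
$$
Take $s=0$ in the left-tail bound and $y=-x_0$ in the last display. The mass of $|\tilde\rho|$ outside $[x_0,-x_0]$ is then at most $14e^{-1/(40\varepsilon^2)}$. Let $\rho$ be the normalized restriction of $\tilde\rho$ to that interval. ∎

The last lemma concerns an experiment in which $v$ is observed. It does not involve $n$. On $\mathcal V\times\mathbb R$ define, for $\kappa\in C_c^\infty(Q)$,
$$
\mu(v,x)=(1-\gamma)g(v)\phi_{4v}(x)+c_\gamma\int_{\mathcal W}\phi_w(x)\,dw,
\qquad
m_\kappa(v,x)=c_\gamma\int_{\mathcal W}\partial_v\kappa(v,w)\,\phi_w'(x)\,dw.
$$

**Lemma A.3.** *For each $\gamma\in(0,1)$ there is $\kappa\in C_c^\infty(Q)$ with*
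$$
\iint\frac{(m_\kappa-\partial_x\mu)^2}{\mu}\,dv\,dx\le I_0+C\gamma.
$$

*Proof.* The functions $S=-\partial_x\mu/\mu$ and $m_\kappa/\mu$ are odd in $x$ and bounded by multiples of $|x|$, so they lie in $L^2(\mu)$. Let $\psi$ be the component of $S$ orthogonal to the closure of the linear space $\{m_\kappa/\mu\}$. It is odd in $x$, and $\|\psi\|^2$ is the infimum of the displayed integral.

For $k\in C_c^\infty(\mathcal V)$, put $H_k(x)=\int\psi(v,x)k'(v)\,dv$. For each $w\in\mathcal W$, the function $\mu$ is bounded below by a positive multiple of $\phi_w$. Hence $H_k\in L^2(\phi_w)$, and $w\mapsto\int H_k\phi_w'$ is continuous on $\mathcal W$. Orthogonality for all products $\kappa=k(v)l(w)$ gives
$$
\int xH_k(x)\phi_w(x)\,dx=0\qquad(w\in\mathcal W).
$$
Since $xH_k(x)$ is even, uniqueness of the Laplace transform in $x^2$ implies $H_k=0$ almost everywhere. Thus $\partial_v\psi=0$ as a distribution, and $\psi$ depends on $x$ alone.

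With $f_\gamma=\int\mu\,dv$, it follows that
$$
\|\psi\|^2=\langle\psi,S\rangle=-\int\psi f_\gamma'
\le\|\psi\|\left(\int\frac{f_\gamma'^2}{f_\gamma}\right)^{1/2}.
$$
By (3), $\int f_\gamma'^2/f_\gamma\le(1-\gamma)I_0+\gamma/(6\sigma^2)$. Choose $\kappa$ that comes within $\gamma$ of the infimum. ∎

### A.3 Theorem 3.1

*Proof.* By Hoeffding's inequality for sampling without replacement, the cell frequencies in each arm differ from the population margins by $O(n^{-1/2})$ in every $L^k$. They differ by any fixed amount with exponentially small probability. Since $W_0\le n$, that event is negligible.

Near interior margins, $\hat V$ is a smooth function of these frequencies. Its derivative is obtained by holding the least squares coefficients fixed. Let $e_A$, $e_B$ and $V$ refer to the finite population. Then (1) and Taylor's theorem give, with remainders in $L^2$,
$$
\hat\tau_{\rm db}-\tau=\overline{(e_A)}_A-\overline{(e_B)}_B+O(n^{-1}),
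$$
$$
W_0-\frac1V=-\frac1{V^2}\left\{\frac{\overline{(e_A^2)}_A-\overline{e_A^2}}{p_A}
+\frac{\overline{(e_B^2)}_B-\overline{e_B^2}}{p_B}\right\}+O(n^{-1}).
$$
Exact unbiasedness gives $\mathbf E[W_0(\hat\tau_{\rm db}-\tau)]=\operatorname{Cov}(W_0,\hat\tau_{\rm db})$. Now use
$$
\bar x_B-\bar x=-\frac{p_A}{p_B}(\bar x_A-\bar x),\qquad
\operatorname{Cov}(\bar x_A,\bar y_A)=\frac{p_B(\overline{xy}-\bar x\bar y)}{p_A(n-1)}.
$$
We obtain
$$
n\operatorname{Cov}(W_0,\hat\tau_{\rm db})\to
-\frac{p_B}{p_AV^2}\,\mathbf E_\pi\left[\left(e_A+\frac{p_Ae_B}{p_B}\right)
\left(\frac{e_A^2}{p_A}-\frac{p_Ae_B^2}{p_B^2}\right)\right]
=\frac{\Gamma-\Lambda}{V^2}.
$$
Divide by $\mathbf E[W_0]\to1/V$. ∎

### A.4 Theorem 3.2 and Corollary 3.1

*Proof.* Fix all outcomes except $(a_i,b_i)=(x,y)$. Splitting according to $T_i$ gives $\mathbf E[W]=G_1(x)+G_0(y)$ with $G_1,G_0\ge0$. In the same way, $\mathbf E[W\hat\tau]$ is a function of $x$ plus a function of $y$.

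By hypothesis, $n\mathbf E[W\hat\tau]=(x-y+c)\{G_1(x)+G_0(y)\}$ for a constant $c$. The mixed difference of the left side over $\{x,x'\}\times\{y,y'\}$ vanishes. Therefore
$$
(x-x')\{G_0(y)-G_0(y')\}=(y-y')\{G_1(x)-G_1(x')\}.
$$
So $G_0$ and $G_1$ are affine. Being nonnegative on $\mathbb R$, they are constant. This holds for every $i$, which proves the theorem.

For the corollary, rescaling a population with $\mathbf E[W]>0$ changes $\mathbf E[W]$. Hence $\mathbf E[W(\hat\tau-\tau)]\ne0$ for some population, and that population has $\mathbf E[W]>0$. ∎

### A.5 Theorem 4.1

*Proof.* Let $\pi_\pm$ attain $\Gamma_\pm(P_0)$, and put $\nu=\pi_+-\pi_-$. Every function of $(a,z)$ alone or of $(b,z)$ alone has integral zero under $\nu$. Define
$$
\dot P_A(a,z)=\sum_b(a-b)\nu(a,b,z),\qquad
\dot P_B(b,z)=\sum_a(a-b)\nu(a,b,z).
$$
Both sum to zero for each $z$. Thus $P_t=P_0+t\dot P$ is a pair of interior margins for small $t$.

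Fix $\lambda\in(0,1)$. For small $t$, let $\chi_t$ be any coupling of $P_{t/(1-\lambda)}$, and set
$$
\pi_t^\pm=\lambda\pi_\pm+(1-\lambda)\chi_t.
$$
Both laws have margins $P_t$. Draw the $n$ subjects independently from $\pi_t^\pm$, and write $\mathbf E_t^\pm$ for expectation over the population and the experiment.

Given $T$, the observed pairs $(Y_i,z_i)$ are independent, with laws determined by $P_t$. Hence $\mathbf E_t^\pm[W\hat\tau]$ and $G_n(t)=\mathbf E_t^\pm[W]$ do not depend on the sign. Moreover, $G_n$ is a polynomial in $t$.

Given $T$, the difference between the two expectations of $W(a_i-b_i)$ is $\lambda$ times the integral of $W$ against this product law with its $i$th factor replaced by $\dot P_A$ or $\dot P_B$, according to the arm of subject $i$. Summing over $i$ and applying the product rule gives the exact identity
$$
\mathbf E_t^+[W(\hat\tau-\tau)]-\mathbf E_t^-[W(\hat\tau-\tau)]=-\frac\lambda nG_n'(t).\tag{5}
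$$

Take $t_0>0$ small. Uniformly for $0\le t\le t_0$, the population margins lie within $\delta$ of $P_0$ except with exponentially small probability. The report is polynomially bounded, so (5) implies
$$
\lambda|G_n'(t)|\le2n\beta_n(\delta)G_n(t)+o(1).
$$
The same concentration, together with the condition on $\mathbf E[W]$, gives $G_n(t_n)\to1/V(P_t)$ whenever $t_n\to t$. Thus $G_n(t)\to1/V(P_t)$ uniformly on $[0,t_0]$. Integrate the last display, let $n\to\infty$, and then let $t_0\downarrow0$:
$$
\liminf_n n\beta_n(\delta)\ge\frac{\lambda}{2V(P_0)}\left|\frac d{dt}V(P_t)\Big|_{t=0}\right|.
$$
Holding the least squares coefficients fixed in the differentiation,
$$
\frac d{dt}V(P_t)\Big|_{t=0}
=\int\left(\frac{e_A^2}{p_A}+\frac{e_B^2}{p_B}\right)(a-b)\,d\nu
=\Gamma_+(P_0)-\Gamma_-(P_0).
$$
The second equality holds because $a-b$ is $e_A-e_B$ plus a function of $z$, and only terms involving both outcomes survive integration against $\nu$. Let $\lambda\uparrow1$. ∎

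### A.6 Theorem 4.2

*Proof.* The report is bounded by $n$, and the convergence of $\mathbf E[W_0]$ was shown in Section A.3.

The functions $\Gamma_\pm$ are continuous at interior margins. Indeed, if $P'$ is near $P$, then $P'\ge\lambda P$ cellwise for some $\lambda<1$ near one. Mixing a coupling of $P$ with a coupling of $(P'-\lambda P)/(1-\lambda)$, in proportions $\lambda$ and $1-\lambda$, gives a nearby coupling of $P'$. The same holds with $P$ and $P'$ exchanged.

Consider populations whose margins converge to $P_0$. Along a subsequence, their empirical laws converge to a coupling $\pi$ of $P_0$. The estimate $\hat P$ concentrates exponentially. By (1), $\hat\tau_{\rm db}$ is bounded, so the safeguard on $\tilde\tau$ is eventually inactive. Theorem 3.1 gives
$$
n\,\mathrm{WB}\to\frac{\Gamma(\pi)-\tfrac12\{\Gamma_+(P_0)+\Gamma_-(P_0)\}}{V(P_0)}.
$$
The absolute value of this limit is at most $\Delta(P_0)$. Since the sequence was arbitrary, the upper bound follows. Theorem 4.1 gives equality. ∎

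### A.7 Theorem 5.1(i)

*Proof of the lower bound.* Let $\Pi$ be the standard law, and reveal each trial's $v$. The Fisher information for $\tau$ is $nI_1$ per trial. By (4), $\mathcal R_\gamma\ge\{I_1+\pi^2/(nJ)\}^{-1}$. ∎

*Proof of the upper bound.* Here $n\to\infty$. Put $t^2=(\log n)/(8v_+)$ and $\ell=2v_+t$. In each trial compute
$$
M=\frac1n\sum_i\exp\{t\min(|Y_i|,\ell)\}.
$$
Every summand lies in $[1,n^{1/4}]$. Let $\hat v$ be $2t^{-2}\log M$ truncated to $[v_-,v_+]$, and put $W=1/\hat v$. Use the estimator $\hat\tau=\sum_jW_jD_j/\sum_jW_j$.

*The weights are consistent in standard trials.* Given $v$ and $T$, the summands are independent. Thus $M$ has conditional variance at most $n^{-1/2}$ and conditional mean at least one. For $Y\sim N(y_0,v)$ with $|y_0|\le1/2$,
$$
e^{vt^2/2-t/2}\Pr\{0\le N(y_0+vt,v)\le\ell\}
\le\mathbf Ee^{t\min(|Y|,\ell)}\le2e^{vt^2/2+t/2}.
$$
The probability on the left tends to one uniformly. Hence $\hat v\to v$ in probability, uniformly in $v$ and $\tau$.

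*The weighted bias is small.* Fix any population. Exchange the assignments of a uniformly chosen treated subject $i$ and a uniformly chosen control subject $k$, and mark the resulting statistics with primes. This gives an exchangeable pair in Stein's sense, with $\mathbf E[X'-X\mid T]=-4X/n$. Consequently,
$$
\mathbf E[WX]=\frac n8\,\mathbf E[(W'-W)(X'-X)].
$$
Let $\omega_l\le n^{-3/4}$ be subject $l$'s share of the sum defining $M$. Then $M'\ge M(1-\omega_i-\omega_k)$ and $\mathbf E[\omega_i+\omega_k\mid T]=2/n$. For large $n$, exchangeability gives
$$
\mathbf E|\log M'-\log M|=2\,\mathbf E(\log M-\log M')_+\le8/n.
$$
Also,
$$
|W'-W|\le\frac{2|\log M'-\log M|}{t^2v_-^2},\qquad
|X'-X|\le\frac{4\max_l|a_l+b_l|}{\sqrt n}.
$$
Averaging over the population and applying Lemma A.1, we obtain
$$
|\mathbf E[WX]|\le C/\sqrt{n\log n}.\tag{6}
$$

*The risk.* We have $\sqrt{nJ}(\hat\tau-\tau)=J^{-1/2}\sum_jW_jX_j/\bar W$. By (6), the numerator has mean $o(1)$. By Lemma A.1, it has bounded fourth moment. The denominator lies in $[1/v_+,1/v_-]$ and has variance $O(1/J)$. The normalized risk is therefore, uniformly in $\tau$ and $\Pi$,
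$$
\frac{\mathbf E[W^2X^2]}{(\mathbf EW)^2}+o(1)
=\frac{16I_1+O(\gamma)}{\{4I_1+O(\gamma)\}^2}+o(1).
$$
Let $\gamma\downarrow0$. ∎

### A.8 Theorem 5.1(ii)

*Proof of the upper bound.* We use the classical one-step estimator of a center of symmetry (cf. [Sto75]). Fix $\delta>0$. Approximating $-f'/(I_0f)$ in $L^2(f)$ and rescaling gives an odd $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi'f=1$ and $\int\psi^2f\le1/I_0+\delta$. Set
$$
\hat\tau=\bar D+\frac1{J\sqrt n}\sum_j\psi\{\sqrt n(D_j-\bar D)\}.
$$
Taylor's theorem gives
$$
\sqrt n(\hat\tau-\tau)=\frac1J\sum_j\psi(X_j)
+\bar X\left\{1-\frac1J\sum_j\psi'(X_j)\right\}+O(\bar X^2).
$$
By Lemma A.1, $\mathbf E\psi(X)=0$ for every $\Pi$. Also, $\mathbf E\psi'(X)=1+O(\gamma)$ and $\mathbf E\psi(X)^2\le1/I_0+\delta+O(\gamma)$. The last two terms of the expansion have $L^2$ norm $O(\gamma J^{-1/2}+J^{-1})$. Let $J\to\infty$, then $\gamma\downarrow0$, then $\delta\downarrow0$. ∎

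*Proof of the lower bound.* Fix $\gamma$, and take $\kappa$ from Lemma A.3. Put
$$
\varepsilon=\left(\frac n{J\log n}\right)^{1/4},\qquad \eta=\frac{2\sigma^3\varepsilon}{\sqrt n}.
$$
The hypothesis on $J$ gives
$$
\varepsilon\to0,\qquad\varepsilon^2\log n\to0,\qquad J\eta^2\to\infty.\tag{7}
$$

**Step 1: populations with a prescribed ATE.** Take a law of $(a^0,b^0)$ that is invariant under $(a,b)\mapsto(-b,-a)$. Draw $n$ independent pairs from it, let $\tau^0$ be their ATE, and set
$$
a_i=a_i^0+\tfrac12(\tau-\tau^0),\qquad b_i=b_i^0-\tfrac12(\tau-\tau^0).\tag{8}
$$
This population has ATE exactly $\tau$.

Let $(U_i,U_i')$ equal $(a_i^0,b_i^0)$ for treated subjects and $(-b_i^0,-a_i^0)$ for controls. These pairs are independent draws from the original law, and are independent of $T$. With $R=(U_i-\bar U)_{i\le n}\in\mathbf 1^\perp$, direct calculation gives
$$
X=n^{-1/2}\sum_i(U_i+U_i'),\qquad \xi_iY_i=R_i+D/2.
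$$
Apart from the independent vector $T$, the trial's data are therefore equivalent to $(R,\theta+X)$, where $\theta=\sqrt n\,\tau$.

Suppose $(a^0,b^0)$ is centered normal, with both variances $v$ and $\operatorname{Var}(a^0+b^0)=w$. Then $(R,X)$ has density $\Phi_v(R)\phi_w(x)$, where
$$
\Phi_v(R)=(2\pi v)^{-(n-1)/2}e^{-|R|^2/(2v)}.
$$
The case $w=4v$ is a standard trial.

**Step 2: skewed individual effects.** For $(v,w)\in Q$ and $s=\pm1$, put
$$
a^0=Z_1+s\sigma(\zeta_1-\zeta_3),\qquad b^0=Z_2+s\sigma(\zeta_3-\zeta_2).\tag{9}
$$
The $\zeta_k$ are independent, with density $\rho$ from Lemma A.2. Independently of them, $(Z_1,Z_2)$ is centered normal with equal variances and
$$
\operatorname{Var}(Z_1+Z_2)=w-2\sigma^2,\qquad
\operatorname{Var}(Z_1-Z_2)=4v-w-6\sigma^2.
$$
Both quantities are at least $\sigma^2$, so the covariance matrix of $(Z_1,Z_2)$ has eigenvalues at least $\sigma^2/2$.

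Exchanging $\zeta_1$ and $\zeta_2$ shows that (9) has the invariance required in Step 1. By Lemma A.2 and the triangle inequality, the outcomes (8) have sub-Gaussian norms bounded in terms of $v_+$. The same holds for the normal laws of Step 1. All these populations therefore satisfy (2) for a suitable $L_0(v_+)$.

Let $q^s_{v,w}$ be the density of $(R,X)$ under (9). Let $\tilde q^s_{v,w}$ be the signed density obtained by replacing all $3n$ copies of $\rho$ with $\tilde\rho$. With $d=\|\rho-\tilde\rho\|_1$, Lemma A.2 and (7) give
$$
\|q^s_{v,w}-\tilde q^s_{v,w}\|_1\le3nd(1+d)^{3n}=o(\eta^3).\tag{10}
$$

Under the signed law, the Fourier transform of one pair at $(\alpha,\beta)$ is that of the normal law with parameters $(v,w)$, multiplied by
$$
\exp\left[-\frac{is\varepsilon\sigma^3}{3}\{\alpha^3-\beta^3-(\alpha-\beta)^3\}\right]
=\exp\{-is\varepsilon\sigma^3\alpha\beta(\alpha-\beta)\}.
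$$
To evaluate the transform of $(R,X)$ at $(r,t)$, with $r\perp\mathbf 1$, take $\alpha_i=r_i+t/\sqrt n$ and $\beta_i=t/\sqrt n$. Then $\sum_i\alpha_i\beta_i(\alpha_i-\beta_i)=t|r|^2/\sqrt n$. The transform is exactly
$$
\exp\{-\tfrac12(v+is\eta t)|r|^2-\tfrac12wt^2\}.
$$
Extend $\Phi_v$ analytically to $\operatorname{Re}v>0$. Fourier inversion gives
$$
\tilde q^s_{v,w}(R,x)=\frac1{2\pi}\int e^{-itx-wt^2/2}\,\Phi_{v+is\eta t}(R)\,dt.\tag{11}
$$

**Step 3: a one-parameter family.** Let $h=\eta/\{2(1+\|\kappa\|_\infty)\}$. For $|\theta|\le h$, define $\Pi_\theta$ as follows. Draw $(v,w)$ uniformly from $Q$. With probability $1/2$, use the normal law with these parameters. With probability $\{1+s\theta\kappa(v,w)/\eta\}/4$, use (9) with sign $s$. Then apply (8) with $\tau=\theta/\sqrt n$. For large $J$, this family satisfies Assumption 3.

Including the standard trials, $(R,X)$ has density $q_0+q_1+(\theta/\eta)q_2$, where
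$$
q_0=\int_{\mathcal V}\mu(v,x)\Phi_v(R)\,dv,\qquad
q_1=c_\gamma\int_Q\frac{q^+_{v,w}+q^-_{v,w}}2,\qquad
q_2=c_\gamma\int_Q\kappa\,\frac{q^+_{v,w}-q^-_{v,w}}2.
$$

**Step 4: the effect of the skewness on the data.** Let $m=\int_{\mathcal V}m_\kappa(v,x)\Phi_v(R)\,dv$. We claim that
$$
\int\frac{(q_2-\eta m)^2}{q_0+q_1}=O(\eta^{5/2}),\tag{12}
$$
where constants in this step may depend on $\gamma$ and $\kappa$.

A Gaussian integral gives
$$
\|\Phi_{v+iy}\|_1=(1+y^2/v^2)^{(n-1)/4}\le e^{ny^2/(4v_-^2)}.
$$
For fixed $w$, put $F(y)=\int\kappa(v,w)\Phi_{v+iy}\,dv$. Analyticity and integration by parts give
$$
F^{(k)}(y)=(-i)^k\int\partial_v^k\kappa\;\Phi_{v+iy}\,dv.
$$
By Taylor's theorem,
$$
\left\|\frac{F(y)-F(-y)}2+iy\int\partial_v\kappa\;\Phi_v\,dv\right\|_1
\le C|y|^3e^{ny^2/(4v_-^2)}.
$$
Insert this into (11) with $y=\eta t$. Since $n\eta^2/(4v_-^2)=\sigma^2\varepsilon^2/9$ and $w/2\ge3\sigma^2/2$, the remainder integrates over $t$ to $O(\eta^3)$. The factor $-it$ in the main term turns $\phi_w$ into $\phi_w'$. Hence the signed version of $q_2$ differs from $\eta m$ by $O(\eta^3)$ in $L^1(dR)$, uniformly in $x$. Together with (10), this gives
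$$
\int_{|x|\le\eta^{-1/2}}|q_2-\eta m|\,dR\,dx=O(\eta^{5/2}).
$$

From the definitions, $|q_2|\le Cq_1$ and $|m|\le C|x|q_0$. On $|x|\le\eta^{-1/2}$, the integrand in (12) is therefore at most $C|q_2-\eta m|$. On the complement it is at most $C(1+\eta^2x^2)(q_0+q_1)$, whose integral there is $O(\eta^3)$ by the sixth-moment bound in Lemma A.1. This proves (12).

**Step 5: Fisher information.** Write $q_{1,\theta}=q_1+(\theta/\eta)q_2$, so that $q_{1,\theta}\ge q_1/2$. The observed pair $(R,\theta+X)$ has density $(q_0+q_{1,\theta})(R,x-\theta)$. Up to this translation, its derivative in $\theta$ is
$$
(m-\partial_xq_0)-\partial_xq_{1,\theta}+(q_2-\eta m)/\eta.
$$
By the triangle inequality, the Fisher information $I(\theta)$ of one trial satisfies
$$
\sqrt{I(\theta)}\le
\left\{\int\frac{(m-\partial_xq_0)^2}{q_0}\right\}^{1/2}
+\left\{\int\frac{(\partial_xq_{1,\theta})^2}{q_{1,\theta}}\right\}^{1/2}
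+\left\{\frac2{\eta^2}\int\frac{(q_2-\eta m)^2}{q_0+q_1}\right\}^{1/2}.
$$
The first integral is at most $I_0+C\gamma$, by (3) applied in $v$ and Lemma A.3.

For the second, the eigenvalue bound in Step 2 shows that each unobserved $U_i'$ contains an independent $N(0,\sigma^2/2)$ summand. These summands do not enter $R$, and together they contribute an independent $N(0,\sigma^2/2)$ term to $X$. Since $q_{1,\theta}$ has mass $\gamma/2$, inequality (3) bounds the second integral by $\gamma/\sigma^2$.

The third term tends to zero by (12). Finally, $Jh^2\to\infty$ by (7), so (4) yields
$$
\liminf_{J\to\infty}\mathcal R_\gamma\ge\left(\sqrt{I_0+C\gamma}+\sqrt\gamma/\sigma\right)^{-2}.
$$
Let $\gamma\downarrow0$. ∎
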